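# The cost of a single ball in moving balls approximation methods for conic-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the iteration complexity of moving balls approximation (MBA) methods depends on the number of balls in their subproblems. The smoothing MBA method of Xu, Pong and Sze handles a conic constraint with one ball and finds an $(\epsilon,\epsilon)$-Karush-Kuhn-Tucker point in $O(\epsilon^{-3})$ iterations, whereas $O(\epsilon^{-2})$ iterations suffice when every inequality has its own ball. We show that this loss is forced by the geometry of a single ball. For a smooth nonconvex objective and a convex conic constraint, the worst-case number of steps is $\Theta(\epsilon^{-3}/\log(1/\epsilon))$ if the ball can be placed with complete knowledge of the problem. It is $\Theta(\epsilon^{-3})$ if the center is displaced from the iterate along constraint gradients. The lower bounds hold in three variables, for every proper cone of dimension at least two. With two balls, $O(\epsilon^{-2})$ steps suffice. In the convex setting with exact Hölderian growth exponent $\theta$, we show that one ball needs $\Theta(\epsilon^{-2\theta})$ steps and that $q\ge2$ balls need $\Theta(\epsilon^{-\theta})$ steps, as long as the number of balls is below the dimension of an active face of the normal cone. Finally, we give a feedback rule for the smoothing parameter that attains the one-ball rate and loses only a logarithmic factor when $\theta$ is unknown.

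**Key words.** Conic-constrained optimization, moving balls approximation, lower complexity bounds, smoothing, Hölderian growth

**MSC codes.** 90C25, 90C26, 90C55, 90C60

## 1. Introduction

Many feasible methods for nonlinear conic programming minimize a model of the objective over a simple subset of the feasible set. A simpler subset gives a cheaper iteration, and it is natural to ask how many additional iterations this simplicity costs.

We study this question for the problem

$$
\min_{x\in\mathbb X}\ \psi(x):=f(x)+P(x)\qquad\text{s.t.}\qquad G(x)\in\mathcal K, \tag{1.1}
$$

where $\mathbb X$ and $\mathbb Y$ are Euclidean spaces. We write $\mathcal F:=G^{-1}(\mathcal K)$ and make the following assumption throughout.

**Assumption 1.1.** In (1.1),

1. the cone $\mathcal K\subseteq\mathbb Y$ is proper, that is, closed, convex, pointed and solid;
2. $f:\mathbb X\to\mathbb R$ and $G:\mathbb X\to\mathbb Y$ have Lipschitz derivatives, with constants $L_f$ and $L_G$, and $P:\mathbb X\to\mathbb R$ is convex;
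3. $\langle v,G(\cdot)\rangle$ is convex for every $v\in\mathcal K^\circ$, and $G(\bar x)\in\operatorname{int}\mathcal K$ for some $\bar x$;
4. the sets $\{x\in\mathcal F:\psi(x)\le t\}$ are bounded.

We take $P=0$ except in section 4.2.

For $\mathcal K=\mathbb R^m_-$, the moving balls approximation (MBA) method of Auslender, Shefi and Teboulle [1] replaces each constraint function by a quadratic majorant, so that its subproblem is posed over an intersection of $m$ balls. Methods of this kind need $O(\epsilon^{-2})$ outer iterations to bring the Karush-Kuhn-Tucker (KKT) residual below $\epsilon$ [3]. In the convex case they converge linearly under quadratic growth [16]. Their subproblems, however, generally require an iterative solver.

Xu, Pong and Sze [13] recently proposed the smoothing MBA method (*s*MBA). It writes the conic constraint as one nonsmooth inequality and smooths that inequality, so every subproblem involves *one* ball. The method finds an $(\epsilon,\epsilon)$-KKT point in $O(\epsilon^{-3})$ iterations, and its guaranteed rate under quadratic growth is sublinear. The same complexity was later obtained for an infeasible smoothing method [14], and further convergence rates for MBA variants appear in [12]. These are all upper bounds. They do not tell us whether the slowdown comes from the analysis, from smoothing, or from the single ball itself. Could a better placed ball recover the speed of MBA, and if not, *how many* balls are needed?

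To answer this, we count *$q$-ball steps*: descent steps that minimize the usual model of $f$ over an intersection of $q$ balls containing the current point (Definition 2.1). The balls may be chosen with complete knowledge of the problem. We call a single ball *aligned* if its center is displaced from the iterate along constraint gradients. This is the case in *s*MBA for every choice of smoothing function and smoothing parameters. Table 1 lists the resulting complexities.

**Table 1.** *Worst-case number of steps. The upper bounds marked $*$ are from [13]. In the last row, $\theta$ is the exact growth exponent, and the number of balls is less than the face dimension $d$ defined in section 4.1.*

| Target | One aligned ball | One arbitrary ball | Two or more balls |
|---|---|---|---|
| $(\epsilon,\epsilon)$-KKT point | $\Omega(\epsilon^{-3})$, $O(\epsilon^{-3})^*$ | $\Theta(\epsilon^{-3}/\log(1/\epsilon))$ | $O(\epsilon^{-2})$ |
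| $(\epsilon,\epsilon^2)$-KKT point | $\Omega(\epsilon^{-3})$, $O(\epsilon^{-4})^*$ | $\Theta(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| gap $\epsilon$, convex $f$ | $\Theta(\epsilon^{-2\theta})$ | $\Theta(\epsilon^{-2\theta})$ | $\Theta(\epsilon^{-\theta})$ |

Thus the $O(\epsilon^{-3})$ bound of *s*MBA is optimal among aligned methods, and arbitrary placement of the ball gains exactly one logarithm. For a nondegenerate nonlinear program, $d$ is the number of positive multipliers. For a nondegenerate semidefinite program whose multiplier has rank $r$, it is $r(r+1)/2$.

The lower bounds rest on two observations. Near an edge of $\mathcal F$, the radius $R$ of an inscribed ball is at most proportional to its distance from the edge. Moreover, a step of length $h$ in such a ball must lower the objective by at least a multiple of $h^2/R$. The iterates therefore cannot travel along the edge without sinking towards it, which shrinks the next ball. A second ball removes the forced decrease but not the restriction on the step length.

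The upper bounds in the last two columns of Table 1 are existence results: they count steps and ignore the cost of placing the balls. In the convex case we also give an implementable variant of *s*MBA, whose smoothing parameter may increase. It attains the optimal one-ball rate and, for $\theta\le\frac12$, improves on the rate in [13].

We are not aware of earlier lower bounds in terms of the number of balls. The closest precedent in spirit is the work of Nesterov and Todd [7], who bound the number of short interior-point steps by a Riemannian distance. Lower bounds for minimizing a function over balls of a prescribed radius are given in [4, 9]; those constructions use growing dimension and no constraint geometry. Oracle lower bounds of order $\epsilon^{-2}$ for projection methods [18], and of order $\epsilon^{-5/2}$ for primal-dual stationarity in nonconvex-concave problems [17], limit the information available to a method. Our bounds limit its movement, and they hold when the problem is known in advance.

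The paper is organized as follows. Section 2 defines ball steps and develops their geometry. Section 3 treats nonconvex objectives and section 4 treats convex ones. Section 5 discusses the scope of the results.

## 2. Notation and preliminaries

### 2.1. Notation

We write $B(x,r)$ for a closed ball, $[x,x']$ for a line segment, and $\mathcal K^\circ$ for the polar cone. For a closed convex set $\mathcal C$, the projection is $\Pi_{\mathcal C}$ and the normal cone is $\mathcal N_{\mathcal C}$. We set $t_+:=\max\{t,0\}$ and $\log_+t:=(\log t)_+$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Following [13], we fix a compact base $\mathcal B$ of $\mathcal K^\circ$, which we scale so that $\mathcal B\subseteq B(0,1)$. With $\sigma_{\mathcal B}$ denoting its support function, the *slack* of $x$ is

$$
\delta(x):=-\sigma_{\mathcal B}(G(x)).
$$

The function $\delta$ is concave, $\mathcal F=\{\delta\ge0\}$, and $\delta(x)>0$ exactly when $G(x)\in\operatorname{int}\mathcal K$.

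A point $x\in\mathcal F$ is an *$(\epsilon_1,\epsilon_2)$-KKT point* if some $v\in\mathcal K^\circ$ satisfies

$$
\|\nabla f(x)+DG(x)^*v\|\le\epsilon_1\qquad\text{and}\qquad-\langle v,G(x)\rangle\le\epsilon_2 .
$$

This is [13, Definition 2.8] for a smooth objective, in which case the third tolerance of that definition plays no role.

### 2.2. Ball steps

Fix a number $\omega\in(0,1]$.

**Definition 2.1.** Let $x,x^+\in\mathcal F$. The move $x\to x^+$ is a *$q$-ball step* if $f(x^+)\le f(x)$ and there are $L\ge0$ and an intersection $D$ of at most $q$ closed balls (and at least one) such that

$$
x\in D,\qquad x+\omega(D-x)\subseteq\mathcal F,\qquad
x^+\in\operatorname*{argmin}_{z\in D}\Big\{\langle\nabla f(x),z-x\rangle+\frac L2\|z-x\|^2\Big\}.
$$

A one-ball step is *aligned* if the center of $D$ lies in $x+\operatorname{range}DG(x)^*$.

The parameter $\omega$ accommodates linesearch methods, whose balls may protrude from $\mathcal F$. The steps constructed in sections 3.2 and 4.1 satisfy $D\subseteq\mathcal F$, so they are admissible for every $\omega$.

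**Remark 2.2.** The original MBA method takes $m$-ball steps with $\omega=1$. In *s*MBA, $D$ consists of the points $x+s$ with

$$
g_\mu(x)+\langle\nabla g_\mu(x),s\rangle+\frac{L_g}{2\mu}\|s\|^2\le0 .
$$

Here $g_\mu=h_\mu\circ G$ for a smooth majorant $h_\mu$ of $\sigma_{\mathcal B}$, $g_\mu(x)<0$, and $L_g\ge\check L>0$. The center is $x-(\mu/L_g)DG(x)^*\nabla h_\mu(G(x))$, so the ball is aligned. On $D$, the gradient $\nabla g_\mu$ is $(\bar L/\mu)$-Lipschitz, with $\bar L$ independent of the iteration [13, Lemma 3.1 and the proof of Lemma 3.2]. For $\omega=\min\{1,\check L/\bar L\}$ and $x+s\in D$, the descent lemma gives

$$
g_\mu(x+\omega s)\le\omega\Big(g_\mu(x)+\langle\nabla g_\mu(x),s\rangle+\frac{L_g}{2\mu}\|s\|^2\Big)\le0 .
$$

Hence *s*MBA takes aligned one-ball steps.

### 2.3. Restrictions on ball steps

The first lemma describes the decrease forced by a single ball.

**Lemma 2.3.** *Let $x\to x+s$ be a one-ball step with $D=B(z,R)$ and $\nabla f(x)\ne0$. Then*

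$$
\|\nabla f(x)\|\,\|s\|^2\le-2R\langle\nabla f(x),s\rangle. \tag{2.1}
$$

*Moreover, $s+t\nabla f(x)\in\operatorname{span}\{z-x\}$ for some $t\in[0,2R/\|\nabla f(x)\|]$.*

*Proof.* The case $R=0$ is trivial. Otherwise there is $\nu\ge0$ with

$$
\nabla f(x)+Ls+\nu(x+s-z)=0,
$$

and $\nu=0$ unless $\|x+s-z\|=R$. In the latter case, $\|x-z\|\le R$ gives $\langle x+s-z,s\rangle\ge\|s\|^2/2$. Therefore

$$
-\langle\nabla f(x),s\rangle\ge(L+\nu/2)\|s\|^2,\qquad \|\nabla f(x)\|\le L\|s\|+\nu R\le2R(L+\nu/2).
$$

These inequalities imply (2.1). The last assertion holds with $t=1/(L+\nu)$. ∎

The second lemma shows that an intersection of too few balls is small near a corner of $\mathcal F$.

**Lemma 2.4.** *Let $\mathbb E\subseteq\mathbb X$ be a subspace with $\dim\mathbb E>q$, and let $x^*,w\in\mathbb X$ satisfy*

$$
\|\Pi_{\mathbb E}(z-x^*)\|\le\langle w,z-x^*\rangle\qquad\forall z\in\mathcal F. \tag{2.2}
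$$

*Then the set $D$ of any $q$-ball step from $x$ satisfies*

$$
\|y-x\|\le4\omega^{-1}(1+\|w\|)\langle w,x-x^*\rangle\qquad\forall y\in D .
$$

*Proof.* After replacing $D$ by $x+\omega(D-x)$, we may assume that $\omega=1$. Write $D=\bigcap_iB(z_i,R_i)$, and choose a unit vector $e\in\mathbb E$ orthogonal to every $z_i-x$. Let $y\in D$, $r=\|y-x\|$ and $t\in[0,1]$, and put

$$
y_\pm:=x+t(y-x)\pm(\sqrt t-t)\,re .
$$

Since $\|y_\pm-x\|\le\sqrt t\,r$, we have

$$
\|y_\pm-z_i\|^2\le\|x-z_i\|^2+2t\langle x-z_i,y-x\rangle+tr^2=(1-t)\|x-z_i\|^2+t\|y-z_i\|^2\le R_i^2 .
$$

Thus $y_\pm\in\mathcal F$. Adding (2.2) at these two points gives

$$
2(\sqrt t-t)r=\|\Pi_{\mathbb E}(y_+-y_-)\|\le2\langle w,x-x^*\rangle+2t\|w\|r .
$$

Now take $\sqrt t=1/(2+2\|w\|)$. ∎

### 2.4. Construction of ball steps

**Lemma 2.5.** *Suppose that $B(x,r)\subseteq\mathcal F$, $f(x+s)\le f(x)$ and $\langle\nabla f(x),s\rangle<0$.*

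1. *If $\|\nabla f(x)\|\|s\|^2\le-r\langle\nabla f(x),s\rangle$, then $x\to x+s$ is a one-ball step.*
2. *If $\|s\|\le r$, then $x\to x+s$ is a two-ball step.*

*Proof.* Define

$$
R:=\frac{\|\nabla f(x)\|\|s\|^2}{-2\langle\nabla f(x),s\rangle},\qquad D_0:=B\Big(x+s+R\frac{\nabla f(x)}{\|\nabla f(x)\|},\,R\Big).
$$

The point $x$ lies on the boundary of $D_0$, and $x+s$ minimizes $\langle\nabla f(x),\cdot\rangle$ over $D_0$. In the first case $2R\le r$, so $D_0\subseteq B(x,r)$ and we take $D=D_0$. In the second case we take $D=D_0\cap B(x,r)$. In both cases $L=0$. ∎

**Lemma 2.6.** *Let $B(x,r)$ and $B(x',r')$ lie in $\mathcal F$, with $r,r'>0$ and $\ell:=\|x'-x\|>0$. Let $x''\in[x,x']$ and $\tau\in(0,1]$ satisfy*

$$
\langle\nabla f(z),x'-x\rangle\le-\tau\ell\|\nabla f(z)\|<0\qquad\forall z\in[x,x''] .
$$

*Then $x''$ can be reached from $x$ in at most*

$$
\big(2+|\log_2(r/r')|\big)\Big\lceil\frac{\ell}{\tau\max\{r,r'\}}\Big\rceil
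$$

*one-ball steps. For two-ball steps, the same bound holds with $\tau$ replaced by $1$.*

*Proof.* Put $\bar r=\max\{r,r'\}$ and $I=\lceil|\log_2(r/r')|\rceil$. Cut $[x,x']$ at the distances $2^{-1}\ell,\dots,2^{-I}\ell$ from the endpoint with the smaller radius. Each of the $I+1$ pieces has length $2^{-i}\ell$ for some $i$, and by convexity $B(z,2^{-i}\bar r)\subseteq\mathcal F$ for every $z$ in that piece. Since $f$ decreases along $[x,x'']$, Lemma 2.5 permits one-ball steps of length up to $\tau2^{-i}\bar r$ and two-ball steps of length up to $2^{-i}\bar r$ there. ∎

## 3. Complexity in the nonconvex setting

In this section, the worst case is taken over problems and starting points that satisfy the following assumption with a fixed $M\ge1$. Its second part is a uniform Slater condition.

**Assumption 3.1.**

1. The numbers $L_f$, $L_G$ and $f(x^0)-\inf_{\mathcal F}f$ are at most $M$. The functions $\|\nabla f\|$, $\|DG\|$ and $\delta$ are at most $M$ on $\mathcal F+B(0,1)$.
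2. The point $x^0$ belongs to $\mathcal S:=\{\delta\ge1/M\}$, and $\operatorname{dist}(x,\mathcal S)\le M$ for all $x\in\mathcal F$.

### 3.1. Lower bounds

**Theorem 3.2 (Lower bounds for one ball).** *Let $\mathcal K$ be any proper cone with $\dim\mathbb Y\ge2$. There exist a quadratic map $G:\mathbb R^3\to\mathbb Y$, a point $x^0$ and a constant $M$, depending only on $\mathcal K$ and $\mathcal B$, with the following property. Let $\epsilon_1,\epsilon_2\in(0,1/e]$, and consider either*

- *(i) arbitrary one-ball steps, with $\eta:=\epsilon_1+\epsilon_2\log(1/\epsilon_2)$; or*
- *(ii) aligned one-ball steps, with $\eta:=\epsilon_1+\epsilon_2$.*

*If $\eta\le\omega/128$, then there is an $f$ for which Assumptions 1.1 and 3.1 hold, and for which every sequence of such steps from $x^0$ to an $(\epsilon_1,\epsilon_2)$-KKT point has at least*

$$
\frac{c\,\omega^2}{\epsilon_1^2\,\eta}
$$

*steps. Here $c>0$ is an absolute constant.*

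*Proof.* **The instance.** Write $x=(u,w,y)$ and define

$$
G_0(x):=(u^2-u+w,\ u^2-u-w),\qquad x^0:=(\tfrac12,0,0).
$$

Choose a two-dimensional subspace that meets $\operatorname{int}\mathcal K$. Its intersection with $\mathcal K$ is a proper planar cone, so it equals $A(\mathbb R^2_-)$ for an injective linear map $A$. Set $G:=AG_0$. Since $A^*\mathcal K^\circ\subseteq\mathbb R^2_+$ and $G(x^0)\in\operatorname{int}\mathcal K$, part 3 of Assumption 1.1 holds. The feasible set is

$$
\mathcal F=\{(u,w,y):|w|\le u(1-u)\}. \tag{3.1}
$$

Let $\gamma:=4\epsilon_1$. Fix a smooth compactly supported function $\chi$ with $\chi(u)=u$ on $[0,1]$, and set

$$
f(x):=a(y)\chi(u)+\gamma\int_0^y\max\{-1,\min\{1,t-1-1/\gamma\}\}\,dt .
$$

The smooth function $a$ is chosen below. Its first two derivatives will be bounded by an absolute constant, and it will satisfy

$$
3\epsilon_1\le a\le1,\qquad \epsilon_2|a'|\le\epsilon_1a. \tag{3.2}
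$$

The integral tends to $+\infty$ as $|y|\to\infty$, and $f(x^0)-\inf_{\mathcal F}f\le2$. Also, $G$ does not depend on $y$, and the cross section of $\mathcal F$ is compact. Hence Assumptions 1.1 and 3.1 hold with $M$ as claimed. On $\mathcal F\cap\{y\le1/\gamma\}$ we have

$$
f(x)=a(y)u-\gamma y,\qquad\nabla f(x)=(a(y),\,0,\,a'(y)u-\gamma).
$$

**Location of approximate KKT points.** Suppose that $x$ is an $(\epsilon_1,\epsilon_2)$-KKT point with $y\le1/\gamma$ and multiplier $v$. Write $A^*v=(\lambda_1,\lambda_2)$ and $\lambda=\lambda_1+\lambda_2\ge0$. The residual and the complementarity gap are

$$
r=\big(a+\lambda(2u-1),\ \lambda_1-\lambda_2,\ a'u-\gamma\big),\qquad\lambda(u-u^2)-r_2w\le\epsilon_2 .
$$

Using $|w|\le u$ and (3.2), we obtain

$$
au=r_1u+\lambda(u-2u^2)\le r_1u+r_2w+\epsilon_2\le\sqrt2\,\epsilon_1u+\epsilon_2\le\tfrac12au+\epsilon_2 .
$$

Thus $au\le2\epsilon_2$ and $|a'|u\le2\epsilon_1$. This gives $|r_3|\ge2\epsilon_1$, a contradiction. The iterates $x^k=(u_k,w_k,y_k)$ must therefore travel from $y=0$ to $y>1/\gamma$.

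**Division into blocks.** Let $R_k$ be the radius used at $x^k$. A ball of radius $\omega R_k$ contains $x^k$ and lies in $\{|w|\le\min\{u,1/4\}\}$. The first coordinate of its center is at least $\sqrt2\,\omega R_k$. Hence

$$
\omega R_k\le\min\{3u_k,\,1/4\}. \tag{3.3}
$$

Put $T:=4\eta/(\omega\epsilon_1)\ge4/\omega$. By (3.3), every step has length at most $T/8$. The interval $[0,1/\gamma]$ contains

$$
J:=\Big\lfloor\frac1{8\gamma T}\Big\rfloor=\Big\lfloor\frac{\omega}{128\eta}\Big\rfloor\ge\frac{\omega}{256\eta}
$$

blocks $[Y,Y+8T]$, with $Y=8jT$ and $0\le j<J$.

For a given block, let $k_2$ be the first index with $y_k\ge Y+5T$, and let $k_1$ be the last index before $k_2$ with $y_k\le Y+3T$. Then $y_{k_2}-y_{k_1}\ge2T$ and

$$
y_k\in I_Y:=[Y+\tfrac{23}8T,\ Y+\tfrac{41}8T]\qquad(k_1\le k\le k_2).
$$

The intervals $I_Y$ are disjoint, so the index ranges are disjoint too. It suffices to prove that

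$$
k_2-k_1\ge\frac{\omega}{1000\,\epsilon_1^2}. \tag{3.4}
$$

**Case (i).** Let $Z:=8T\mathbb Z+[-T,T]$ and

$$
\tilde a(y):=\min\{1,\ 3\eta\exp(\epsilon_1\operatorname{dist}(y,Z)/\epsilon_2)\}.
$$

Let $a$ be the convolution of $\tilde a$ with a fixed smooth probability density supported in $[-1,1]$. The Lipschitz function $\tilde a$ satisfies (3.2) almost everywhere, so $a$ satisfies it everywhere. Since $0\le\tilde a\le1$, the derivatives $a'$ and $a''$ are bounded by absolute constants.

We have $T\ge4$, $\epsilon_1T/\epsilon_2\ge\log(1/\epsilon_2)$ and $\eta\ge\epsilon_2$. It follows that $a=3\eta$ on $[Y,Y+T/8]$ and $a=1$ on $I_Y$.

The first iterate with $y_k\ge Y$ has index at most $k_1$ and satisfies $y_k\le Y+T/8$. Its objective value is therefore at most $3\eta-\gamma Y$. By descent,

$$
f(x^k)=u_k-\gamma y_k\le3\eta-\gamma Y\qquad(k_1\le k\le k_2).
$$

Set $E:=99\eta/\omega\ge3\eta+6\gamma T$. We obtain $u_k\le E$ for these $k$, and $f(x^{k_1})-f(x^{k_2})\le E$.

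On $\mathcal F\cap\{y\in I_Y\}$, the function $f$ is affine and $\|\nabla f\|\ge1$. So (2.1) and (3.3) give

$$
\sum_{k=k_1}^{k_2-1}\|x^{k+1}-x^k\|^2\le\frac{6E}\omega\big(f(x^{k_1})-f(x^{k_2})\big)\le\frac{6E^2}\omega .
$$

By the Cauchy-Schwarz inequality, $4T^2\le6E^2(k_2-k_1)/\omega$. Since $T/E=4/(99\epsilon_1)$, this proves (3.4).

**Case (ii).** Let $a(y):=\frac14\big(3-\sin\frac{\pi y}{4T}\big)$. Then $\frac12\le a\le1$ and $|a'|\le1/(4T)$, so (3.2) holds. On $I_Y$ we have $a'\ge1/(12T)$.

Every vector in the range of $DG(x)^*$ has zero third coordinate. By Lemma 2.3 and (3.3), for $k_1\le k<k_2$,

$$
y_{k+1}-y_k=t_k\big(\gamma-a'(y_k)u_k\big)\qquad\text{with}\qquad0\le t_k\le12u_k/\omega .
$$

Consequently,

$$
y_{k+1}-y_k\le\frac{12u_k}{\omega}\Big(\gamma-\frac{u_k}{12T}\Big)_+\le\frac{36T\gamma^2}\omega .
$$

Hence $k_2-k_1\ge\omega/(18\gamma^2)=\omega/(288\epsilon_1^2)$, which proves (3.4). ∎

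### 3.2. Upper bounds

We next show that the logarithm in case (i) cannot be removed. The idea is to run a proximal gradient method on a logarithmic barrier function, and to keep the actual iterate farther from the boundary, at the point where $f$ equals the current barrier value. This enlarges its slack by a logarithmic factor.

**Theorem 3.3 (Upper bounds for one and two balls).** *Suppose that Assumptions 1.1 and 3.1 hold. There are $C,\bar\epsilon>0$, depending only on $M$, such that for all $\epsilon_1,\epsilon_2\in(0,\bar\epsilon]$, an $(\epsilon_1,\epsilon_2)$-KKT point can be reached from $x^0$ in at most*

$$
C\Big(\frac1{\epsilon_1^2\,(\epsilon_1+\epsilon_2\log(1/\epsilon_2))}+\log\frac1{\epsilon_2}\Big)
$$

*one-ball steps, and in at most $C(\epsilon_1^{-2}+\log(1/\epsilon_2))$ two-ball steps.*

*Proof.* All constants depend only on $M$, and $\bar\epsilon$ is taken sufficiently small. It suffices to reach an $(O(\epsilon_1),O(\epsilon_2))$-KKT point, because rescaling the tolerances changes the bounds by a constant factor. Put $\eta:=\epsilon_1+\epsilon_2\log(1/\epsilon_2)$. Steps 1–4 are common to the two constructions carried out in Steps 5 and 6.

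**Step 1. Moving inwards.** The functions $f$ and $\delta$ are $M$-Lipschitz on $\mathcal F+B(0,1)$. In particular,

$$
B(x,\min\{1,\delta(x)/M\})\subseteq\mathcal F\qquad\forall x\in\mathcal F. \tag{3.5}
$$

For $y\in\mathcal F$ and $t\in[0,1]$, define

$$
V(y):=\Pi_{\mathcal S}(y)-y,\qquad X(y,t):=y+tV(y)\in\mathcal F.
$$

Both maps are nonexpansive in $y$, and $\|V(y)\|\le M$. The function $t\mapsto\delta(X(y,t))$ is concave and is at least $1/M$ at $t=1$. Hence, for $0\le t\le t'\le1$,

$$
\delta(X(y,t'))-\delta(X(y,t))\ge\frac{t'-t}{2M}\quad\text{whenever one of these two slacks is at most }\frac1{2M}. \tag{3.6}
$$

**Step 2. A proximal step.** Let $b:=\beta\circ\delta$ and $\phi:=f+b$, with one of the following choices.

- Construction I: $\delta_1:=\epsilon_2$, and $\beta$ is the indicator function of $[\delta_1,\infty)$.
- Construction II: $\delta_1:=\epsilon_2^{3/4}$, and $\beta(t):=\epsilon_2\log_+(\delta_1/t)$ for $t>0$, with $\beta(t):=+\infty$ for $t\le0$.

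In both cases $b$ is closed and convex, and we may assume that $\delta_1\le1/(4M^2)$. For $y\in\operatorname{dom}b$, let

$$
\hat y:=\operatorname*{argmin}_z\{\langle\nabla f(y),z-y\rangle+M\|z-y\|^2+b(z)\},\qquad\varrho:=\|\hat y-y\|,\qquad a:=\langle\nabla f(y),V(y)\rangle .
$$

By the chain rule, there are $\lambda\ge0$ and $\xi\in\mathcal B$ such that $-\lambda\in\partial\beta(\delta(\hat y))$ and $\langle\xi,G(\hat y)\rangle=-\delta(\hat y)$, and such that $n:=DG(\hat y)^*\xi$ satisfies

$$
\nabla f(y)+2M(\hat y-y)+\lambda n=0,\qquad\langle n,\hat y-z\rangle\ge\delta(z)-\delta(\hat y)\quad\forall z. \tag{3.7}
$$

If $\lambda>0$, then $\delta(\hat y)\le\delta_1$. Taking $z=\Pi_{\mathcal S}(y)$ in (3.7) then gives $\lambda/(2M)\le a+3M^2\varrho$. Since $\|n\|\le M$, in all cases

$$
\lambda+\|\nabla f(y)\|=O(|a|+\varrho). \tag{3.8}
$$

Since $\lambda n\in\partial b(\hat y)$, we also have $\langle\nabla f(y),\hat y-y\rangle+b(\hat y)-b(y)\le-2M\varrho^2$. Convexity of $b$ and the descent lemma give $\phi(z)\le\phi(y)-\varrho\|z-y\|$ for $z\in[y,\hat y]$, and $\phi$ is continuous on this segment. Therefore, if $\varrho>\epsilon_1$ and $\zeta\in(0,\epsilon_1^2]$, there is $y'\in[y,\hat y]$ with

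$$
\phi(y')=\phi(y)-\zeta,\qquad h:=\|y'-y\|\le\zeta/\varrho\le\zeta/\epsilon_1. \tag{3.9}
$$

**Step 3. Counting the moves.** In both constructions the iterate has the form $x=X(y,t)$, starting from $x=y=x^0$. While $\varrho>\epsilon_1$, we will use $y'$ to produce a new iterate $x'$ with

$$
f(x')\le f(x)-\zeta/2,\qquad\|x'-x\|\le C_1\zeta/\epsilon_1,\qquad B(x,r)\subseteq\mathcal F. \tag{3.10}
$$

Here $C_1\ge1$ and $r\le1$ do not depend on $\zeta$. We will have $r=c\epsilon_1$ in Construction I and $r=c\eta$ in Construction II.

If $\zeta\le\epsilon_1^2/(2MC_1^2)$, then (3.10) and the smoothness of $f$ give $\langle\nabla f(x),x'-x\rangle\le-\zeta/4$. By Lemma 2.5, the move is

- a one-ball step if $\zeta=r\epsilon_1^2/(4MC_1^2)$;
- a two-ball step if $\zeta=\min\{\epsilon_1^2/(2MC_1^2),\ r\epsilon_1/C_1\}$.

There are at most $2M/\zeta$ moves. For one-ball steps, we use Construction II if $\eta\ge192M^7\epsilon_1$ and Construction I otherwise. For two-ball steps, we use Construction I. This gives the leading terms of both bounds.

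**Step 4. The final approach.** Suppose that $\varrho\le\epsilon_1$. Then $\lambda=O(1)$ by (3.8). For either choice of $\beta$, it follows that $\lambda\delta(\hat y)=O(\epsilon_2)$ and $\delta(\hat y)\ge c\epsilon_2$. With $v=\lambda\xi$, every $z\in\mathcal F$ satisfies

$$
\|\nabla f(z)+DG(z)^*v\|=O(\epsilon_1+\|z-\hat y\|),\qquad-\langle v,G(z)\rangle=O(\epsilon_2+\lambda\|z-\hat y\|). \tag{3.11}
$$

In particular, $\hat y$ is a point of the required kind.

Put $\ell:=\|x-\hat y\|$ and $c_1:=1/(16M^3)$. We claim that $\hat y$ can be reached from $x$ in $O(\log(1/\epsilon_2))$ one-ball steps if

$$
0<\ell\le1,\qquad\delta(x)-\delta(\hat y)\ge c_1\ell,\qquad c_1\lambda\ge6M(\epsilon_1+\ell). \tag{3.12}
$$

Indeed, for $z\in[x,\hat y]$, (3.7) gives

$$
\|\nabla f(z)+\lambda n\|\le3M(\epsilon_1+\ell)\le c_1\lambda/2,\qquad\langle n,\hat y-x\rangle\ge c_1\ell .
$$

Thus $\langle\nabla f(z),\hat y-x\rangle\le-c_1\lambda\ell/2$ and $\|\nabla f(z)\|\le2M\lambda$. The claim follows from (3.5) and Lemma 2.6, applied with $\tau=c_1/(4M)$ and the radii $c_1\ell/M$ and $\min\{c_1\ell,\delta(\hat y)\}/M$.

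**Step 5. Construction I.** Keep $t=t_0:=\epsilon_1/(4M^2)$ fixed, and put $x':=X(y',t_0)$. Then $\|x'-x\|\le h$ and $\delta(x)\ge t_0/M$. The function $y\mapsto f(X(y,t_0))-f(y)$ is Lipschitz on $\mathcal F$ with constant $t_0(M^2+M)\le\epsilon_1/2$. Together with (3.9), this proves (3.10).

When $\varrho\le\epsilon_1$, we have $\ell\le2\epsilon_1$. If $c_1\lambda<18M\epsilon_1$, then $\|\nabla f(x)\|=O(\epsilon_1)$ by (3.7), and we stop at $x$ with multiplier zero. Otherwise $\delta(\hat y)=\delta_1$ and

$$
\delta(x)\ge(1-t_0)\delta_1+t_0/M\ge\delta_1+2c_1\epsilon_1,
$$

so (3.12) holds.

**Step 6. Construction II.** In this case $\epsilon_1\le\eta\le2\epsilon_2\log(1/\epsilon_2)\le\delta_1$. We maintain a pair $(y,t)$ such that $x=X(y,t)$ satisfies $f(x)=\phi(y)$, and such that the pair is either

- *free*, meaning that $t=0$ and $\delta(x)\ge\delta_1$; or
- *lifted*, meaning that $\delta(x)<\delta_1$.

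The initial pair $(x^0,0)$ is free.

*Properties of lifted pairs.* By (3.6),

$$
t\le2M(\delta(x)-\delta(y))\le2M\delta_1. \tag{3.13}
$$

In particular $\delta(y)\le\delta(x)<\delta_1$. Hence $b(y)=f(x)-f(y)>0$, and so $t>0$. Moreover,

$$
\epsilon_2\log(\delta_1/\delta(x))\le b(y)\le M^2t\le2M^3\delta(x).
$$

By considering whether or not $\delta(x)\ge\epsilon_2^{7/8}$, we deduce that

$$
\delta(x)\ge\eta/(32M^3). \tag{3.14}
$$

This also holds for free pairs, and by (3.5) it gives the last part of (3.10).

Next, use $\log(1/s)\ge1-s$, (3.13) and the descent lemma to obtain

$$
\frac{\epsilon_2}{\delta_1}\cdot\frac t{2M}\le b(y)=f(x)-f(y)\le ta+\frac{M^3t^2}2 .
$$

Since $\epsilon_2/\delta_1=\epsilon_2^{1/4}$ and $t=O(\epsilon_2^{3/4})$, every lifted pair satisfies

$$
a\ge\epsilon_2^{1/4}/(4M)\ge\epsilon_1. \tag{3.15}
$$

*The move.* Let $\varrho>\epsilon_1$, take $y'$ from (3.9), and put $F(s):=f(X(y',s))$. Let $t'$ be the smallest $s\in[0,1]$ at which

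$$
F(s)\ge\phi(y')\qquad\text{or}\qquad\delta(X(y',s))\ge\delta_1 .
$$

It exists because $s=1$ qualifies. Set $x':=X(y',t')$. Since $F(0)\le\phi(y')$, continuity gives $f(x')\le\phi(y')=f(x)-\zeta$. If $\delta(x')\ge\delta_1$, we continue with the free pair $(x',0)$. Otherwise $f(x')=\phi(y')$, and we continue with the lifted pair $(y',t')$.

Because $\|x'-x\|\le h+M|t'-t|$, (3.10) will follow from $|t'-t|=O(\zeta/\epsilon_1)$. Minimality of $t'$ and (3.6) give

$$
t'\le2M(\delta_1-\delta(y'))_+ .
$$

If $(y,t)$ is free, then $t=0$ and $t'\le2M^2h$, as required.

Suppose now that $(y,t)$ is lifted. Then $t,t'\in[0,2M\delta_1]$ and $h\le\epsilon_1\le\delta_1$. On this interval, $F'=a+O(\delta_1)\ge a/2$ by (3.15). The segment from $x$ to $X(y',t)$ has length at most $h$ and lies within $O(\delta_1)$ of $y$. Using (3.8), (3.9) and (3.15), we get

$$
|F(t)-\phi(y')|\le\zeta+\big(\|\nabla f(y)\|+O(\delta_1)\big)h=O(\zeta+ah).
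$$

If $t'\ge t$ or $F(t')=\phi(y')$, then

$$
\tfrac a2|t'-t|\le|F(t)-\phi(y')| ,
$$

and hence $|t'-t|=O(\zeta/a+h)=O(\zeta/\epsilon_1)$. In the remaining case, $t'<t$ and $\delta(x')\ge\delta_1$. Since $\delta(X(y',t))\le\delta_1+Mh\le1/(2M)$, (3.6) gives $t-t'\le2M^2h$. This proves (3.10).

*Termination.* Let $\varrho\le\epsilon_1$. If $t\le4M^2\epsilon_1$, then $\ell\le5M^3\epsilon_1$. By (3.14) and $\eta\ge192M^7\epsilon_1$,

$$
\delta(\hat y)\ge\eta/(32M^3)-5M^4\epsilon_1\ge\epsilon_1 .
$$

Thus $\lambda\le\epsilon_2/\epsilon_1$, and (3.11) shows that we may stop at $x$.

If $t>4M^2\epsilon_1$, then the pair is lifted and $\ell\le2Mt=O(\delta_1)$. By (3.13),

$$
\delta(x)-\delta(\hat y)\ge t/(2M)-M\epsilon_1\ge t/(4M)\ge c_1\ell .
$$

In particular $\delta(\hat y)<\delta_1$, so $\lambda=\epsilon_2/\delta(\hat y)\ge\epsilon_2^{1/4}$. Since $\epsilon_1+\ell=O(\epsilon_2^{3/4})$, condition (3.12) holds. ∎

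**Remark 3.4 (Optimality of *s*MBA).** Fix $s\in(0,1]$ and let $\epsilon_2=\epsilon_1^s$. With $\mu_k=\mu_0(k+1)^{-s/(2+s)}$, the bound in [13, Corollary 3.10] is $O(\epsilon_1^{-2}\epsilon_2^{-1})$. Under Assumption 3.1, its constants and the $\omega$ of Remark 2.2 can be chosen in terms of $M$ and the algorithmic parameters alone. Theorem 3.2(ii) shows that no aligned one-ball method has a better order. In particular, the order cannot be improved by changing the base, the smoothing function or the smoothing schedule, or by aggregating the constraint gradients with other weights.

## 4. Complexity in the convex setting

Let $\psi^*$ and $\Omega^*$ be the optimal value and the solution set of (1.1), and write

$$
\Delta(x):=\psi(x)-\psi^*,\qquad\Omega(t):=\{x\in\mathcal F:\Delta(x)\le t\}.
$$

Fix $\bar\Delta>\Delta(\bar x)$, where $\bar x$ is the Slater point in Assumption 1.1. In this section, constants may depend on the problem, on $\bar\Delta$, on $\omega$ and on algorithmic parameters, but not on the starting point.

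**Assumption 4.1.** The function $f$ is convex, and there are $\kappa>0$ and $\theta\in(0,1]$ such that

$$
\operatorname{dist}(x,\Omega^*)\le\kappa\,\Delta(x)^{1-\theta}\qquad\forall x\in\Omega(\bar\Delta). \tag{4.1}
$$

By compactness, (4.1) is equivalent to the local growth condition in [13, Theorem 4.5] when $\theta<1$, and it always holds when $\theta=1$. Quadratic growth corresponds to $\theta=\frac12$. We call $\theta$ *exact* if

$$
\liminf_{t\downarrow0}\ t^{\theta-1}\max_{x\in\Omega(t)}\operatorname{dist}(x,\Omega^*)>0 .
$$

### 4.1. The number of balls

Let $P=0$ and $x^*\in\Omega^*$. Define $d$ to be the dimension of the smallest face of $\mathcal N_{\mathcal F}(x^*)$ that contains $-\nabla f(x^*)$.

Let $N_q(\epsilon)$ be the least $K$ such that $\Omega(\epsilon)$ can be reached in at most $K$ $q$-ball steps from every $x^0\in\Omega(\bar\Delta)$ with $\delta(x^0)\ge\epsilon$. The next theorem applies to each individual problem. The worst case is taken only over starting points.

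**Theorem 4.2 (Complexity with $q$ balls).** *Suppose that Assumptions 1.1 and 4.1 hold with $P=0$ and $\theta<1$. Then, as $\epsilon\downarrow0$,*

$$
N_1(\epsilon)=O(\epsilon^{-2\theta}),\qquad N_q(\epsilon)=O(\epsilon^{-\theta})\quad(q\ge2).
$$

*If $\theta$ is exact, then for every $q<d$,*

$$
N_q(\epsilon)=\begin{cases}\Theta(\epsilon^{-2\theta})&\text{if }q=1,\\ \Theta(\epsilon^{-\theta})&\text{if }q\ge2.\end{cases}
$$

*Proof.* We begin with the upper bounds. Choose $c_0>0$ such that $B(\bar x,4c_0\bar\Delta)\subseteq\mathcal F$, and such that $B(x^0,c_0\epsilon)\subseteq\mathcal F$ for every admissible starting point and all $\epsilon\le1$.

Suppose that the current point $x$ has gap $\Delta:=\Delta(x)>\epsilon$ and satisfies $B(x,c_0\epsilon)\subseteq\mathcal F$. Put

$$
x':=\Big(1-\frac\Delta{4\bar\Delta}\Big)\Pi_{\Omega^*}(x)+\frac\Delta{4\bar\Delta}\,\bar x .
$$

Then $\Delta(x')\le\Delta/4$, $B(x',c_0\Delta)\subseteq\mathcal F$ and $\|x'-x\|=O(\Delta^{1-\theta})$.

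Let $x''$ be the first point of $[x,x']$ with gap $\Delta/2$. For $z\in[x,x'']$, convexity gives $\langle\nabla f(z),x'-z\rangle\le-\Delta/4$. Since $\nabla f$ is bounded on $\Omega(\bar\Delta)$, Lemma 2.6 applies with $\tau=c\Delta^\theta$. It shows that $x''$ is reached in

$$
O\big(\Delta^{-\vartheta}(1+\log(\Delta/\epsilon))\big)
$$

steps, where $\vartheta=2\theta$ for one ball and $\vartheta=\theta$ for two balls. Also $B(x'',c_0\epsilon)\subseteq\mathcal F$, so the argument can be repeated. The total number of steps is

$$
O\Big(\sum_{j\ge0}(2^j\epsilon)^{-\vartheta}(j+1)\Big)=O(\epsilon^{-\vartheta}).
$$

We turn to the lower bounds. Let $\mathbb E$ be the linear span of the face that defines $d$. The vector $-\nabla f(x^*)$ lies in the relative interior of this face. It is nonzero, because $d\ge2$ and $\mathcal N_{\mathcal F}(x^*)$ is pointed. There is therefore $\gamma>0$ such that

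$$
e-\gamma\nabla f(x^*)\in\mathcal N_{\mathcal F}(x^*)\qquad\text{for all unit vectors }e\in\mathbb E .
$$

This yields (2.2) with $w=\gamma\nabla f(x^*)$. Since $\langle\nabla f(x^*),x-x^*\rangle\le\Delta(x)$, Lemma 2.4 shows that the set $D$ of every $q$-ball step from $x$ satisfies

$$
D\subseteq B(x,C\Delta(x)). \tag{4.2}
$$

By exactness, for small $\epsilon$ there is $\hat x\in\Omega(C\epsilon)$ with $\operatorname{dist}(\hat x,\Omega^*)\ge3\kappa\epsilon^{1-\theta}$. Set $x^0:=\hat x+\epsilon(\bar x-\hat x)/\delta(\bar x)$. For small $\epsilon$, concavity of $\delta$, convexity of $f$ and (4.1) give

$$
\delta(x^0)\ge\epsilon,\qquad\Delta(x^0)=O(\epsilon),\qquad\operatorname{dist}(x^0,\Omega(\epsilon))\ge\kappa\epsilon^{1-\theta}.
$$

By (4.2) and descent, every step of a sequence starting at $x^0$ has length $O(\epsilon)$. Hence $N_q(\epsilon)\ge c\epsilon^{-\theta}$.

Now let $q=1$. By (4.2), all the radii are $O(\epsilon)$. For $x\in\mathcal F$, convexity and smoothness give $\|\nabla f(x)-\nabla f(x^*)\|^2\le2L_f\Delta(x)$, so $\|\nabla f(x^k)\|\ge c$. For small $\epsilon$, (2.1) then implies

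$$
f(x^k)-f(x^{k+1})\ge\Big(\frac c\epsilon-\frac{L_f}2\Big)\|x^{k+1}-x^k\|^2\ge\frac c{2\epsilon}\|x^{k+1}-x^k\|^2 .
$$

Thus $\sum_k\|x^{k+1}-x^k\|^2=O(\epsilon^2)$, and $\|x^K-x^0\|=O(\epsilon\sqrt K)$. Reaching $\Omega(\epsilon)$ requires $K\ge c\epsilon^{-2\theta}$. ∎

**Remark 4.3 (The value of $d$).** The Slater condition gives $\mathcal N_{\mathcal F}(x^*)=DG(x^*)^*\mathcal N_{\mathcal K}(G(x^*))$. Suppose that the constraint is nondegenerate, in the sense that $DG(x^*)^*$ is injective on the span of $\mathcal N_{\mathcal K}(G(x^*))$. Then $d$ is the dimension of the smallest face of $\mathcal K^\circ$ containing the Lagrange multiplier, which gives the values stated in section 1.

For example, consider a convex nonlinear program with $m\ge3$ linearly independent active constraint gradients, positive multipliers and exact quadratic growth. MBA converges linearly with $m$ balls [16]. With $m-1$ balls, the complexity is $\Theta(\epsilon^{-1/2})$, the same order as with two.

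The starting point in the lower bound of Theorem 4.2 depends on $\epsilon$. For aligned steps, the slowdown can also be seen from a fixed starting point.

**Proposition 4.4.** *Let $\theta\in[\frac12,1)$, and let $G$ be as in Theorem 3.2. There is an $f$ satisfying Assumptions 1.1 and 4.1 such that every infinite sequence of aligned one-ball steps from $(\frac12,0,1)$ satisfies*

$$
\sum_k\Delta(x^k)=\infty\quad\text{if }\theta=\tfrac12,\qquad\limsup_{k\to\infty}k^{1/(2\theta)}\Delta(x^k)>0\quad\text{if }\theta>\tfrac12 .
$$

*Proof.* Let $\nu:=1/(1-\theta)\ge2$. Define $f(u,w,y):=u+\omega|y|^\nu/\nu$ for $|y|\le1$, and extend the second term by its tangent lines for $|y|>1$. On the set (3.1), we have $\Omega^*=\{0\}$ and (4.1) holds.

By Lemma 2.3, (3.3) and induction, $y_k\in(0,1]$ and

$$
y_{k+1}=y_k(1-\tau_ky_k^{\nu-2})\qquad\text{with}\qquad0\le\tau_k\le\min\{\tfrac12,6\Delta(x^k)\}.
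$$

If $\nu=2$ and the gaps were summable, then $\inf_ky_k>0$. This contradicts $\Delta(x^k)\ge\omega y_k^2/2$.

If $\nu>2$, then $y_{k+1}^{2-\nu}\le y_k^{2-\nu}+C\Delta(x^k)$. The relation $\Delta(x^k)=o(k^{-1/(2\theta)})$ would give $y_k^{2-\nu}=o(k^{1-1/(2\theta)})$. Since $\nu/(\nu-2)=1/(2\theta-1)$, this means that $k^{1/(2\theta)}y_k^\nu\to\infty$, which is again a contradiction. ∎

### 4.2. A feedback rule for the smoothing parameter

We now allow a general convex $P$ and attain the one-ball rate with the subproblems of *s*MBA. Let $h:\mathbb Y\to\mathbb R$ be convex with a Lipschitz gradient, and suppose that

$$
\sigma_{\mathcal B}+\alpha_4\le h\le\sigma_{\mathcal B}+\alpha_3\qquad\text{for some }0<\alpha_4\le\alpha_3 .
$$

The member $h_1$ of any smoothing family satisfying [13, Assumption 2.4] has these properties. An example for $\mathcal K=\mathbb R^m_-$ is the log-sum-exp function plus a positive constant. Using the standard rescaling (see [2]), define

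$$
g_\mu(x):=\mu\,h(G(x)/\mu)=\max_{\xi\in\mathcal B}\{\langle\xi,G(x)\rangle-\mu h^*(\xi)\},\qquad g_0:=-\delta .
$$

Here the conjugate $h^*$ has domain $\mathcal B$ and takes values in $[-\alpha_3,-\alpha_4]$. Hence $g_\mu$ is convex, and

$$
\alpha_4(\mu'-\mu)\le g_{\mu'}(x)-g_\mu(x)\le\alpha_3(\mu'-\mu)\qquad(\mu'\ge\mu\ge0). \tag{4.3}
$$

The algorithm below changes *s*MBA in two ways. Its linesearch leaves some slack in the smoothed constraint, and its update uses half of this slack to increase $\mu$ before shrinking it.

---

**Algorithm 4.1.** *s*MBA with slack feedback.

**Require.** $p\ge\frac12$, $\check L>0$, and $x^0\in\Omega(\bar\Delta)$ with $\delta(x^0)>0$.

**Step 1.** Set $b=32p\,\alpha_3/\alpha_4$, $\mu_0=\delta(x^0)/(2\alpha_3)$ and $k=0$.

**Step 2.** For $L=\check L,2\check L,4\check L,\dots$, compute the solution $s$ and a multiplier $\lambda$ of

$$
\min_s\ P(x^k+s)+\langle\nabla f(x^k),s\rangle+\frac L2\|s\|^2\quad\text{s.t.}\quad g_{\mu_k}(x^k)+\langle\nabla g_{\mu_k}(x^k),s\rangle+\frac L{2\mu_k}\|s\|^2\le0,
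$$

until

$$
f(x^k+s)\le f(x^k)+\langle\nabla f(x^k),s\rangle+\frac L2\|s\|^2\quad\text{and}\quad g_{\mu_k}(x^k+s)\le-\frac L{4\mu_k}\|s\|^2. \tag{4.4}
$$

Call the accepted values $L_k$, $s^k$ and $\lambda_k$, and set $x^{k+1}=x^k+s^k$.

**Step 3.** Increase $k$ by one, set

$$
\tilde\mu_k=\mu_{k-1}-\frac{g_{\mu_{k-1}}(x^k)}{2\alpha_3},\qquad\mu_k=\tilde\mu_k-\frac b{k+b}\,(\tilde\mu_k-k^{-p})_+ ,
$$

and go to Step 2.

---

We write $\Delta_k:=\Delta(x^k)$ and $H_k:=L_k(1+\lambda_k/\mu_k)$.

**Lemma 4.5 (Well-definedness and basic estimates).** *Under Assumptions 1.1 and 4.1, Algorithm 4.1 is well defined. Its iterates lie in $\Omega(\bar\Delta)$, the gaps $\Delta_k$ are nonincreasing, and $\mu_k,L_k\le C$. For all $k\ge0$ and $x\in\mathbb X$,*

$$
\psi(x^{k+1})+\frac{H_k}2\|s^k\|^2\le\psi(x)+\lambda_kg_{\mu_k}(x)+H_k\langle s^k,x-x^k\rangle, \tag{4.5}
$$

$$
\mu_{k+1}\ge e^{-b/(k+1)}\mu_k\Big(1+\frac{\check L\|s^k\|^2}{8\alpha_3\mu_k^2}\Big). \tag{4.6}
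$$

*For all $k\ge1$,*

$$
g_{\mu_k}(x^k)<-\frac{\alpha_4b}k(\mu_k-k^{-p})_+,\qquad\mu_k\ge\min\{\mu_0,k^{-p}\}. \tag{4.7}
$$

*Proof.* Suppose that $x^k\in\Omega(\bar\Delta)$ and $g_{\mu_k}(x^k)<0$. This is true for $k=0$ by (4.3). Then $\alpha_4\mu_k\le\delta(x^k)\le C$, and $s=0$ is a Slater point of the subproblem.

Comparing with the objective value at $s=0$ shows that every trial step satisfies $\|s\|\le2\|\nabla f(x^k)+\zeta\|/\check L$ for any $\zeta\in\partial P(x^k)$. The trial points therefore lie in a fixed ball, on which $\nabla g_{\mu_k}$ is $(C/\mu_k)$-Lipschitz. It follows that $g_{\mu_k}(x^k+s)\le(C-L)\|s\|^2/(2\mu_k)$. Thus (4.4) holds as soon as $L\ge\max\{L_f,2C\}$.

The optimality condition of the subproblem is

$$
-\nabla f(x^k)-\lambda_k\nabla g_{\mu_k}(x^k)-H_ks^k\in\partial P(x^{k+1}).
$$

Add the corresponding subgradient inequality to the gradient inequalities for $f$ and $\lambda_kg_{\mu_k}$ at $x^k$. The result is

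$$
\begin{aligned}
\psi(x)+\lambda_kg_{\mu_k}(x)\ge{}&P(x^{k+1})+f(x^k)+\langle\nabla f(x^k),s^k\rangle\\
&+\lambda_k\big(g_{\mu_k}(x^k)+\langle\nabla g_{\mu_k}(x^k),s^k\rangle\big)-H_k\langle s^k,x-x^{k+1}\rangle .
\end{aligned}
$$

Complementary slackness and the first test in (4.4) turn this into (4.5). Taking $x=x^k$ shows that $\Delta_{k+1}\le\Delta_k$.

We have $g_{\mu_k}(x^{k+1})<0$, by (4.4) if $s^k\ne0$ and by the induction hypothesis otherwise. So $x^{k+1}\in\Omega(\bar\Delta)$, and (4.3) gives $g_{\tilde\mu_{k+1}}(x^{k+1})<0$. The update satisfies

$$
\tilde\mu_{k+1}-\mu_{k+1}=\frac b{k+1}\big(\mu_{k+1}-(k+1)^{-p}\big)_+,\qquad\mu_{k+1}\ge\min\{\mu_k,(k+1)^{-p}\}.
$$

With (4.3), these relations prove (4.7) at $k+1$ and complete the induction. Finally, (4.6) follows from (4.4) and $\mu_{k+1}\ge\frac{k+1}{k+1+b}\tilde\mu_{k+1}$. ∎

When $P=0$, the argument of Remark 2.2 shows that Algorithm 4.1 takes aligned one-ball steps. One can take $\omega=1$ if $\check L$ is large enough.

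**Theorem 4.6 (Rate of Algorithm 4.1).** *Suppose that Assumptions 1.1 and 4.1 hold and that $p\ge1/(2\theta)$. Then, for all $k\ge1$,*

$$
\Delta_k\le C\Big(\frac{\Lambda_k}k\Big)^{1/(2\theta)},\qquad\text{where}\quad\Lambda_k:=\frac1\theta+\log_+\frac{k^{-1/(2\theta)}}{\min\{\mu_0,k^{-p}\}} .
$$

*Proof.* Put $E_k:=(\Lambda_k/k)^{1/(2\theta)}\ge k^{-p}$. We will show that

$$
\Delta_{2K}\le\max\{4^{-p}\Delta_K,\ CE_K\}\qquad\text{for all integers }K\ge4p. \tag{4.8}
$$

This suffices. Indeed, for $K\le k\le2K$ we have $\Lambda_k\ge\Lambda_K-\frac{\log2}{2\theta}\ge\Lambda_K/2$, so $E_k\ge4^{-p}E_K$. The theorem then follows by induction over powers of two, together with the monotonicity of $\Delta_k$.

To prove (4.8), write $\Delta:=\Delta_{2K}$. We may assume that $\Delta>4^{-p}\Delta_K$ and $\Delta\ge C_0K^{-p}$, where $C_0$ is a large constant fixed below. Let $\rho_k:=H_k\|s^k\|$ and $D_0:=\operatorname{diam}\Omega(\bar\Delta)$. Apply (4.5) at $x^k$, at $\Pi_{\Omega^*}(x^k)$ and at $\bar x$, and use (4.1) and (4.3). This gives

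$$
\Delta_k-\Delta_{k+1}\ge-\lambda_kg_{\mu_k}(x^k)+\tfrac12\rho_k\|s^k\|, \tag{4.9}
$$

$$
\Delta_{k+1}\le\alpha_3\lambda_k\mu_k+\kappa\rho_k\Delta_k^{1-\theta}, \tag{4.10}
$$

$$
\lambda_k\big(\delta(\bar x)-\alpha_3\mu_k\big)\le\bar\Delta+D_0\rho_k. \tag{4.11}
$$

Say that an index $k\in[K,2K)$ is of *type I* if $\mu_k\ge2k^{-p}$ and $\alpha_3\lambda_k\mu_k\ge\Delta_{k+1}/2$. Otherwise it is of *type II*.

For an index of type I, (4.7), (4.9) and the choice of $b$ give

$$
\Delta_k\ge\Big(1+\frac{8p}k\Big)\Delta_{k+1}\ge\Big(1+\frac{4p}K\Big)\Delta_{k+1}\ge2^{4p/K}\Delta_{k+1}.
$$

Since $\Delta_K<4^p\Delta_{2K}$, fewer than $K/2$ indices are of type I.

We claim that every index of type II satisfies

$$
\rho_k\ge c\Delta^\theta\qquad\text{and}\qquad\lambda_k\le C(1+\rho_k). \tag{4.12}
$$

If $\alpha_3\lambda_k\mu_k<\Delta_{k+1}/2$, these inequalities follow from (4.10) and (4.11), because $\Delta\le\Delta_{k+1}\le\Delta_k\le4^p\Delta$. Otherwise $\mu_k<2K^{-p}\le2\Delta/C_0$, and so $\lambda_k\ge C_0/(4\alpha_3)$. For large $C_0$ we have $\alpha_3\mu_k\le\delta(\bar x)/2$. Then (4.11) gives the second inequality in (4.12), and it also forces $\rho_k\ge1$ once $C_0$ is large enough. This proves the claim.

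By (4.12) and the bounds on $\mu_k$ and $L_k$, an index of type II satisfies

$$
\frac{\|s^k\|}{\mu_k}=\frac{\rho_k}{L_k(\mu_k+\lambda_k)}\ge\frac{c\rho_k}{1+\rho_k}\ge c\Delta^\theta .
$$

By (4.6) and (4.9), there is $z=c\Delta^{2\theta}\le1$ such that, for all indices of type II,

$$
\mu_{k+1}\ge e^{-b/(k+1)}(1+z)\mu_k,\qquad\Delta_k-\Delta_{k+1}\ge z\mu_k .
$$

List these indices as $k_0<\dots<k_{J-1}$, where $J\ge K/2$. Using (4.6) at the other indices, we get $\mu_{k_j}\ge e^{-b}(1+z)^j\mu_K$. Therefore

$$
4^p\Delta\ge\sum_{j<J}z\mu_{k_j}\ge e^{-b}\mu_K\big((1+z)^J-1\big).
$$

Taking logarithms yields $K\Delta^{2\theta}\le C(1+\log_+(\Delta/\mu_K))$. In view of (4.7), the number $W:=K\Delta^{2\theta}$ thus satisfies $W\le C(\Lambda_K+\log_+W)$. Hence $W\le C\Lambda_K$, which proves (4.8). ∎

**Corollary 4.7.** *Under the assumptions of Theorem 4.6, the following statements hold.*

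1. *If $p=1/(2\theta)$, then $\Omega(\epsilon)$ is reached in $O(\epsilon^{-2\theta})$ iterations, uniformly over starting points with $\delta(x^0)\ge\epsilon$.*
2. *For a fixed starting point, $\Delta_k=O((\log k/k)^{1/(2\theta)})$. The logarithm can be omitted if $p=1/(2\theta)$.*
3. *Suppose that $p=1/(2\theta)$, $\theta<1$, and (1.1) has a nonzero Lagrange multiplier. Then $x^k$ converges to some $x^\infty\in\Omega^*$, and $\|x^k-x^\infty\|=O(k^{-(1-\theta)/(2\theta)})$.*

*Proof.* The first two statements follow from the formula for $\Lambda_k$. For the third, write the multiplier as $\lambda^*\xi$ with $\lambda^*>0$ and $\xi\in\mathcal B$. Then

$$
\Delta_k\ge\lambda^*\delta(x^k)\ge\lambda^*\alpha_4\mu_k. \tag{4.13}
$$

For $x\in\Omega^*$, (4.5) and $H_k\ge\check L\lambda_k/\mu_k$ give

$$
\|x^{k+1}-x\|^2\le\|x^k-x\|^2+2\alpha_3\mu_k^2/\check L .
$$

Take $x=\Pi_{\Omega^*}(x^k)$ and sum from $k$ onwards. For all $k'\ge k$,

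$$
\|x^{k'}-x^k\|\le2\kappa\Delta_k^{1-\theta}+C\Big(\sum_{j\ge k}\Delta_j^2\Big)^{1/2}=O\big(k^{-(1-\theta)/(2\theta)}\big).
$$

So the sequence is Cauchy, and the rate follows by letting $k'\to\infty$. ∎

**Remark 4.8 (Comparison with earlier rates).** For $\theta\le\frac12$, [13, Theorem 4.5] gives $\|x^k-x^\infty\|=O(k^{-s})$ with $s<\frac12$. With a nonzero multiplier, Corollary 4.7 gives $s=(1-\theta)/(2\theta)\ge\frac12$. For $\theta>\frac12$, this is the exponent obtained in [13] with the best tuning.

For $\theta<\frac12$, the improved rate for the gap requires a different schedule. The inequality (4.13) also holds for *s*MBA, and the schedules in [13] have $\sum_k\mu_k=\infty$, so their gaps are not summable when the multiplier is nonzero.

A single choice of $p$ in Algorithm 4.1 covers every $\theta\ge1/(2p)$, at the cost of a logarithm. Adaptation to unknown growth is well established for methods that are not confined to ball steps [6, 8, 10], and the orders $\epsilon^{-2\theta}$ and $\epsilon^{-\theta}$ are familiar from restarted subgradient methods and accelerated smoothing methods, respectively [15, 11].

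## 5. Concluding remarks

We determined how the number of balls in an MBA subproblem affects the number of iterations, and found that the slower rates of *s*MBA are largely a consequence of using one ball. We close with two comments.

**Scope of the lower bounds.** The lower bounds use three features of the MBA framework: the objective does not increase, the balls contain the current iterate, and their intersection becomes feasible after shrinking by a fixed factor. They do not apply to extrapolated or nonmonotone methods, to balls that protrude by unbounded factors, or to ellipsoids of unbounded eccentricity, such as those of Dikin [5]. A method with one quadratic constraint that is faster by a power of $\epsilon$ must leave Definition 2.1 in some such way.

**Open questions.** For $(\epsilon,\epsilon^2)$-KKT points, the complexity with one arbitrary ball is $\Theta(\epsilon^{-3})$, but for aligned balls we have only placed it between $\epsilon^{-3}$ and $\epsilon^{-4}$. Also, our two-ball constructions use exact proximal steps on the constraint or knowledge of the solution set. It remains open whether two balls can be placed at the cost of an *s*MBA iteration in a way that beats the one-ball bounds.
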